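# Minimax truncated estimation in functional generalized linear models with discretely observed predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a truncated functional generalized linear model, the predictor curve has no effect on the response after an unknown time. The estimation of this time is studied when each of $n$ curves is recorded with error at $m$ independent uniform points. The link is canonical, the predictor is bounded with a Sobolev-type covariance and an otherwise unknown law, and the coefficient function satisfies smoothness and edge conditions. For continuous responses with a smooth density, the minimax rate is determined for every $m\ge 2$. For binary and binomial responses, no fixed $m$ identifies the truncation point, even without measurement error. Nevertheless, the rate for continuous responses is recovered once $m$ exceeds an explicit multiple of $\log n/\log\log n$, and this multiple is sharp. The estimator is built from Hermite–Padé approximants and does not reconstruct any curve. For Poisson responses, no polynomial rate is possible with fixed $m$.

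*Keywords:* Functional data analysis; Functional generalized linear models; Sparse sampling; Identifiability; Minimax rates

## 1. Introduction

Functional generalized linear models relate a scalar response $Y$ to a random curve $X$ on $[0,1]$ (James, 2002; Müller and Stadtmüller, 2005). With the canonical link and known dispersion, the conditional density of $Y$ is

$$f(y;\theta_0)=w(y)\exp\{y\theta_0-b(\theta_0)\},\qquad \theta_0=\alpha_0+\int_0^1\beta_0(t)X(t)\,\mathrm dt, \tag{1}$$

for known $w$ and $b$. The truncation point $\delta_0$ is the smallest $t$ such that $\beta_0=0$ almost everywhere on $(t,1]$. In the application of Liu et al. (2022), $X$ is blood pressure after a cerebral hemorrhage, $Y$ indicates death or disability, and $\delta_0$ is the time after which blood pressure no longer matters.

Hall and Hooker (2016) and Guan et al. (2020) estimated $\delta_0$ in the linear model, and Lundborg et al. (2022) constructed confidence intervals for it. Liu et al. (2022) treated model (1) and proved the consistency of a nested group lasso estimator. None of these papers gives a minimax rate for $\delta_0$. Moreover, the theory of Liu et al. (2022) requires complete curves, with smoothing suggested as a practical substitute. We consider instead the usual model for longitudinal recordings, in which the data are

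$$Y_i,\quad (T_{il},Z_{il}),\quad Z_{il}=X_i(T_{il})+e_{il},\qquad i=1,\dots,n,\quad l=1,\dots,m. \tag{2}$$

Linear regression under (2) is well understood, since it depends only on second moments, which can be pooled across subjects. Yao et al. (2005) proved consistency under sparse sampling, and Yan and Yao (2026) obtained minimax prediction rates from sparse to dense designs. With a nonlinear link, second moments no longer suffice. James (2002) therefore modeled the curves as finite-dimensional and Gaussian. The standard corrections for logistic regression with covariate error assume Gaussian errors (Stefanski and Carroll, 1987) or errors independent of the covariate (Huang and Wang, 2001). The error made by sampling a curve at random times has neither property.

In this paper, we determine how many measurements per curve are needed when the law of the curves is unknown. Let $X$ be bounded with a covariance of Sobolev order $a>1/2$. Let $\beta_0$ have smoothness $s\ge3/2$ and leave zero as sharply as this smoothness allows. The precise conditions are (A1)–(A4) below. For continuous responses with a smooth density and every $m\geq2$, the minimax rate for $\delta_0$ is

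$$\rho_{n,m}=n^{-1/(2s+2a)}+(nm)^{-1/(2s+4a)}. \tag{3}$$

For responses with values $0,\dots,N$, it is

$$\rho_{n,m}+\exp\Big\{-\frac{N+1}{s+a}\,m\log m+O(m)\Big\}. \tag{4}$$

The last term does not decrease with $n$. It arises from pairs of models that have different truncation points but generate exactly the same data, so with fixed $m$ no method is consistent throughout the class. The term decays very quickly in $m$, however. In logistic regression it becomes negligible at

$$m\sim\frac{s+a}{4(s+2a)}\cdot\frac{\log n}{\log\log n}.$$

Several of our tools are classical. Unbiased estimation of a score from contaminated covariates goes back to Stefanski (1989) and Nakamura (1990). Pairing polynomial approximation with a moment-matching lower bound follows Lepski et al. (1999). Identified sets that shrink with the number of observations per subject, and approximately valid moment conditions, are known for discrete panel data (Chernozhukov et al., 2013; Dhaene and Weidner, 2023). The exponents in (3) are of the kind found for change points in inverse problems (Goldenshluger et al., 2006). Our main contribution is the last term of (4), with matching leading constants in the upper and lower bounds.

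Section 2 introduces the estimating equations, and Section 3 gives the algorithm. The theoretical results are stated in Section 4 and discussed in Section 5. All proofs are in Appendix A.

## 2. Methodology

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$, and $\|\cdot\|_I$ for the $L^2$ norm on an interval $I$. For $\eta=(\alpha,\beta)$, set

$$\eta(X)=\alpha+\langle\beta,X\rangle,\qquad \|\eta\|_X^2=\mathrm E\,\eta(X)^2,\qquad \|\eta\|_p=|\alpha|+\|\beta\|_{L^p}.$$

Throughout, $m\ge2$, and $\theta_0$ takes values in a nondegenerate compact interval $\Theta$ in the interior of the natural parameter space.

With uniform times and centered errors, the variables $\eta_l=\alpha+\beta(T_l)Z_l$ of one subject are independent given $(X,Y)$, with mean $\eta(X)$. For $d\le m$, the average over distinct indices

$$U(\eta^1,\dots,\eta^d)=\frac{(m-d)!}{m!}\sum_{l_1,\dots,l_d\ \text{distinct}}\eta^1_{l_1}\cdots\eta^d_{l_d}$$

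is therefore conditionally unbiased for $\eta^1(X)\cdots\eta^d(X)$. This suggests replacing the likelihood score by a polynomial

$$\psi(y,\theta)=\sum_{r=0}^{m-1}c_r(y)\theta^r,$$

whose mean $\Psi(\theta_0,\theta)=\mathrm E_{\theta_0}\psi(Y,\theta)$ increases in $\theta$ and nearly vanishes at $\theta=\theta_0$.

Call the response *continuous* if (1) is a Lebesgue density and $w$ is positive and continuously differentiable on some open interval. Take a smooth $\chi\ge0$, not identically zero, with compact support in that interval. Following the identity of Hudson (1978), set

$$\psi(y,\theta)=\theta\chi(y)+\chi'(y)+\chi(y)w'(y)/w(y). \tag{5}$$

Call the response *finite* if its support is $\{0,\dots,N\}$ with $N\geq1$, as in the binomial case. Let $\omega(z)=\prod_{y=0}^N(z-y)$, and let $x_y$ be the zero of $\omega'$ in $(y,y+1)$ for $0\le y<N$. Put $\omega_*=\min_y|\omega(x_y)|$ and $D=2\lfloor m/2\rfloor$. Define

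$$\psi(y,\theta)=\frac{P_y(\theta)}{w(y)},\qquad P_y(\theta)=D^{1/2}\omega_*^D\operatorname*{Res}_{z=y}\frac{e^{(z-y)\theta}}{\omega(z)^D}. \tag{6}$$

The $P_y$ have degree $D-1$. Up to normalization, they are the approximants of Hermite (1893) for $1,e^\theta,\dots,e^{N\theta}$. For a Poisson response, we use (6) with any fixed $N$ and set $\psi(y,\theta)=0$ for $y>N$.

**Proposition 1.** *There is a constant $C_0$, not depending on $m$, for which the following hold with $\varepsilon_m=0$ in case (5) and $\varepsilon_m=(C_0/m)^{(N+1)m}$ in case (6).*

1. *$|c_r(y)|\le C_0^{r+1}/r!$ for all $r$ and $y$.*
2. *$|\Psi(\theta,\theta)|\le\varepsilon_m$ for $\theta\in\Theta$.*
3. *For each $B$ there are $c>0$ and $m_0$ such that $\partial_\theta\Psi(\theta_0,\theta)\ge c$ whenever $\theta_0\in\Theta$, $|\theta|\le B$ and $m\ge m_0$. In case (5), $m_0=2$.*

For a group of subjects, with a bar denoting the average over the group, define

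$$\hat g(\eta)[f]=\sum_r\overline{c_r(Y)\,U(f,\underbrace{\eta,\dots,\eta}_{r})},\qquad \hat H(\eta)[f,f']=\sum_{r\ge1} r\,\overline{c_r(Y)\,U(f,f',\underbrace{\eta,\dots,\eta}_{r-1})},$$

and $\hat\Gamma[f,f']=\overline{U(f,f')}$. Here $f$ and $f'$ are intercept–slope pairs. The expectations of the first two statistics are

$$g(\eta)[f]=\mathrm E\{f(X)\Psi(\theta_0,\eta(X))\},\qquad H(\eta)[f,f']=\mathrm E\{f(X)f'(X)\,\partial_\theta\Psi(\theta_0,\eta(X))\},$$

and that of the third is $\mathrm E\{f(X)f'(X)\}$.

We obtain $\hat\beta$ by approximately solving $\hat g(\eta)=0$ on a finite-dimensional space. As in the two-step method of Hall and Hooker (2016), truncation is then induced by a penalty on the endpoint. Specifically, $\hat\delta$ is the smallest minimizer of

$$t\mapsto\|\hat\beta\|_{[t,1]}^2+\lambda t,\qquad 0\le t\le1. \tag{7}$$

## 3. Computational details

### 3.1. Basis and algorithm

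Let $\{\phi_\mu\}$ be an orthonormal wavelet basis of Cohen et al. (1993), with regularity and number of vanishing moments greater than $\max(a,s)$. Write $|\mu|$ for the level, assigning the coarsest scaling functions to level $j_0-1$. For $j\ge j_0$, let $V_j$ be the $2^j$-dimensional span of the levels below $j$, with orthogonal projection $\Pi_j$.

We work in $\mathbb R\times V_J$, where $\hat g$ is a vector and $\hat H,\hat\Gamma$ are symmetric matrices. Let $\mathcal C=\{\eta\in\mathbb R\times V_J:\|\eta\|_\infty\le L_1\}$.

**Algorithm 1.**

1. Form three disjoint groups of $\lfloor n/3\rfloor$ subjects. Compute $\hat\Gamma$ from the first.
2. From the second group, take $F=\lceil\log^2n\rceil$ disjoint folds, the $j$th of size $\lfloor n/\{6(F-j+1)^2\}\rfloor$. Start at $\eta^{(0)}=0$. With $\hat g$ computed from fold $j$, let $\eta^{(j)}$ be the projection of $\eta^{(j-1)}-\varsigma\hat\Gamma^{-1}\hat g(\eta^{(j-1)})$ onto $\mathcal C$ in the norm defined by $\hat\Gamma$. Put $\tilde\eta=\eta^{(F)}$.
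3. From the third group, compute $(\hat\alpha,\hat\beta)=\tilde\eta-\hat H(\tilde\eta)^{-1}\hat g(\tilde\eta)$.
4. Return $\hat\delta$ from (7) and the truncated estimate $\hat\beta 1_{[0,\hat\delta]}$.

If a step is undefined, we set $\hat\delta=0$.

### 3.2. Selection of tuning parameters

Let $h=2^{-J}$ be the smallest power of two satisfying

$$h\ge\rho_{n,m}+\varepsilon_m^{1/(s+a)}, \tag{8}$$

and take $\lambda=\Lambda h^{2s-1}$. The constants $L_1$ and $\Lambda$ are chosen sufficiently large and the step size $\varsigma$ sufficiently small. They depend on the constants of the model class, but not on $n$ or $m$.

## 4. Asymptotic properties

Put $\|f\|_{H^r}^2=\sum_\mu 2^{2r|\mu|}\langle f,\phi_\mu\rangle^2$. For $r=a$ this is equivalent to the Sobolev norm, and for $r=-a$ it is the dual norm. Fix $a>1/2$, $s\ge3/2$ and $L$. The subjects are independent and identically distributed, and we assume the following.

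- **(A1)** Given $(X,Y)$, the pairs $(T_l,e_l)$ are independent and identically distributed, with $T_l$ uniform on $[0,1]$, $\mathrm E(e_l\mid T_l,X,Y)=0$ and $\mathrm E(e_l^4\mid T_l,X,Y)\le L$.
- **(A2)** $\sup_t|X(t)|\le L$, and $L^{-1}\|f\|_{H^{-a}}\le\operatorname{sd}\langle f,X\rangle\le L\|f\|_{H^{-a}}$ for all $f\in L^2[0,1]$.
- **(A3)** $\theta_0\in\Theta$ almost surely, $\|\beta_0\|\le L$, and $\|\beta_0-\Pi_j\beta_0\|\le L2^{-js}$ for $j\ge j_0$.
- **(A4)** $\|\beta_0\|_{[\delta_0-u,\delta_0]}\ge u^s/L$ for $0\le u\le\delta_0$.

Assumption (A1) allows the errors to be heteroscedastic or absent. Assumption (A2) is a quantitative form of the boundedness and injectivity conditions of Liu et al. (2022). It holds for any bounded stationary process whose spectral density is of exact order $(1+x^2)^{-a}$. Assumptions (A3) and (A4) hold if $\beta_0$ is $(\delta_0-t)_+^{s-1/2}$ times a smooth function that is nonzero at $\delta_0$. The cubic spline and the truncated sine in the simulations of Liu et al. (2022) satisfy them with $s=7/2$ and $s=3/2$, respectively.

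For a given response family, let $\mathcal P$ be the class of models satisfying (A1)–(A4). Define the minimax error

$$R_{n,m}=\inf\Big\{r:\ \text{some estimator }\check\delta\text{ has }\sup_{P\in\mathcal P}P(|\check\delta-\delta_0|>r)\le\tfrac14\Big\}.$$

Constants $c,C>0$ may depend on $a,s,L,\Theta$, the basis, the response family and the choice of score, but never on $n$ or $m$. All lower bounds assume $L\ge L_0$, where $L_0$ depends only on $a,s,\Theta$ and the basis.

**Theorem 1.** *For a continuous, finite or Poisson response, the estimator of Algorithm 1 with $h$ as in (8) satisfies*

$$\lim_{A\to\infty}\ \sup_{n\ge1,\,m\ge2}\ \sup_{P\in\mathcal P}P(|\hat\delta-\delta_0|>Ah)=0 .$$

The next two theorems show that each term in (8) is needed.

**Theorem 2.** *For each of these response families and $L\ge L_0$, $R_{n,m}\ge c\rho_{n,m}$.*

**Theorem 3.** *Let $L\ge L_0$.*

*(a) Suppose the response is finite. For every $m\ge2$, there are two models in $\mathcal P$ under which the data (2) have the same law for all $n$, although their truncation points and parameters satisfy*

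$$\delta_2-\delta_1\ge(c/m)^{(N+1)m/(s+a)},\qquad \|\eta_2-\eta_1\|_X\ge(c/m)^{(N+1)m}.$$

*The errors may be taken to be zero, or independent with any law allowed by (A1).*

*(b) Conversely, suppose the response is finite and two models satisfy (A1), $\sup|X|\le L$, $\|\beta_0\|\le L$ and $\theta_0\in\Theta$. If they give the same law of the data, then $\|\eta_2-\eta_1\|_X\le(C/m)^{(N+1)m}$.*

*(c) For a Poisson response and large $n$, $R_{n,m}\ge n^{-Cm\log m/\log\log n}$.*

Parts (a) and (b) matter beyond truncation. They show that the slope in sparsely observed functional logistic regression is not identified, and that the worst-case ambiguity in prediction norm is $\exp\{-2m\log m+O(m)\}$.

**Corollary 1.** *Let $L\ge L_0$. For a continuous response, $R_{n,m}\asymp\rho_{n,m}$ for all $m\ge2$. For a finite response,*

$$c\{\rho_{n,m}+(c/m)^{(N+1)m/(s+a)}\}\le R_{n,m}\le C\{\rho_{n,m}+(C/m)^{(N+1)m/(s+a)}\}.$$

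*In the finite case, as $n\to\infty$, $R_{n,m}\to0$ if and only if $m\to\infty$. Furthermore, let*

$$m_n^*=\frac{s+a}{2(N+1)(s+2a)}\cdot\frac{\log n}{\log\log n}.$$

*If $\liminf m/m_n^*>1$, then $R_{n,m}\asymp\rho_{n,m}$. If $\limsup m/m_n^*<1$, then $R_{n,m}/\rho_{n,m}$ grows at least as fast as a positive power of $n$.*

## 5. Discussion

In this paper, we have shown that the number of measurements needed per curve depends on the type of response. Under (A1)–(A4), two suffice to attain (3) for a continuous response, while a binary response requires of order $\log n/\log\log n$. Consistency for sparse functional logistic regression with fixed $m$ must therefore rest on further assumptions.

This order is not an artifact of increasingly rough curves. Theorem 3 is proved by adding narrow bumps to a fixed process. Taking $\gamma\asymp K^{-r-1}$ in that proof bounds the first $r$ derivatives of the bumps uniformly in $m$, and still leaves a gap of at least $\exp(-C_rm\log m)$. The sharp constant in $m_n^*$ is proved only for the class $\mathcal P$.

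For Poisson responses our bounds do not match. Theorem 1, with $N$ large, shows that any positive multiple of $\log n/\log\log n$ measurements attains (3). Theorem 3(c) excludes polynomial rates when $m\log m=o(\log\log n)$. Other limitations are that the tuning uses the constants of the class, that the sampling times are random rather than on a common grid, and that finite-sample performance has not been studied numerically.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

In case (5), integration by parts gives $\Psi(\theta_0,\theta)=(\theta-\theta_0)\mathrm E_{\theta_0}\chi(Y)$. The coefficients of $\psi$ are bounded, and $\mathrm E_{\theta_0}\chi(Y)$ is positive and continuous on $\Theta$. All three claims follow.

In case (6), $\Psi(\theta_0,\theta)=e^{-b(\theta_0)}\sum_{y=0}^NP_y(\theta)e^{y\theta_0}$. Put $M=(N+1)D$. The sum of the residues of $e^{z\theta}\omega(z)^{-D}$ is a divided difference of $z\mapsto e^{z\theta}$ at $M$ nodes in $[0,N]$. Hence

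$$\Big|\sum_yP_y(\theta)e^{y\theta}\Big|\le D^{1/2}\omega_*^D\,\frac{|\theta|^{M-1}e^{N|\theta|}}{(M-1)!}.$$

Since $m-1\le D\le m$, Stirling's formula gives claim 2.

Set $x_{-1}=-(N+1)$ and $x_N=2N+1$. Write the residue in (6) as an integral around the rectangle $x_{y-1}\le\operatorname{Re}z\le x_y$, $|\operatorname{Im}z|\le N+1$. On the horizontal sides, and on the sides through $x_{-1}$ and $x_N$, we have $|\omega|\ge(N+1)^{N+1}>\omega_*$. These sides make exponentially small contributions.

On the side through $x_y$ with $0\le y<N$,

$$\frac{\omega(x_y+\mathrm it)}{\omega(x_y)}=\prod_{y'=0}^N\Big(1+\frac{\mathrm it}{x_y-y'}\Big).$$

This ratio has modulus at least $e^{ct^2}$. Because $\omega'(x_y)=0$, its logarithm near $t=0$ is $\sigma_y^2t^2/2+O(|t|^3)$, where $\sigma_y^2=\sum_{y'}(x_y-y')^{-2}$. In particular, $D^{1/2}\omega_*^D\oint|\omega|^{-D}|\mathrm dz|$ is bounded, and expanding $e^{(z-y)\theta}$ in powers of $\theta$ gives claim 1.

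Now substitute $t=D^{-1/2}t'$ and recall that $D$ is even. By dominated convergence, uniformly for $|\theta|\le B$ as $m\to\infty$,

$$P_y'(\theta)\to v_y(x_y-y)e^{(x_y-y)\theta}+v_{y-1}(y-x_{y-1})e^{(x_{y-1}-y)\theta}.$$

Here $v_y=(2\pi\sigma_y^2)^{-1/2}$ if $0\le y<N$ and $|\omega(x_y)|=\omega_*$, and $v_y=0$ otherwise. Every limit is nonnegative and at least one is strictly positive, which proves claim 3. ∎

### A.2. Proof of Theorem 1

Since $|\hat\delta-\delta_0|\le1$, we need only consider small $h$. By (8), $n$ is then large, and in case (6) so is $m$. All $O_p$ statements below are uniform over $n$, $m$ and $\mathcal P$ as $h\to0$.

Put $k=1/h$, $\tau=h^{s+a}$ and $\nu^2=1+k^{2a}/m$. From (8),

$$n^{-1}\le\tau^2,\qquad \nu^2/n\le2\tau^2,\qquad\varepsilon_m\le\tau. \tag{A.1}$$

Let $f\in\mathbb R\times V_J$. The lower bound in (A2) shows that its slope has $L^2$ norm at most $Lk^a\|f\|_X$. Its intercept is then controlled by $|\mathrm Ef(X)|$ and the boundedness of $X$. Together with the inequality $\|\cdot\|_{L^\infty}\le Ck^{1/2}\|\cdot\|$ on $V_J$, this gives

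$$|f(X)|\le C\|f\|_2\le Ck^a\|f\|_X,\qquad \|f\|_4^4\le Ck^{4a+1}\|f\|_X^4. \tag{A.2}$$

**Lemma 1.** *Let $\eta\in\mathcal C$ and $f,f'\in\mathbb R\times V_J$ with $\|f\|_X=\|f'\|_X=1$. For a group consisting of one subject,*

$$\mathrm E\,\hat g(\eta)[f]^2\le C\nu^2,\qquad \mathrm E\,\hat g(\eta)[f]^4\le Ck^{2a+1}\nu^2,\qquad \mathrm E\,\hat H(\eta)[f,f']^2+\mathrm E\,\hat\Gamma[f,f']^2\le Ck^{2a}\nu^2.$$

*Proof.* Condition on $(X,Y)$ and let $p\in\{2,4\}$. The variable $f_l$ has $L^p$ norm at most $C\|f\|_p$. As in Hoeffding (1963), $U(f^1,\dots,f^d)$ is an average, over permutations of the measurements, of means of $\lfloor m/d\rfloor$ independent products. Its deviation from $\prod_if^i(X)$ thus has conditional $L^p$ norm at most $C^d(d/m)^{1/2}\prod_i\|f^i\|_p$.

Sum these bounds using Proposition 1(1) and $\|\eta\|_\infty\le L_1$. Unconditionally,

$$(\mathrm E|\hat g(\eta)[f]|^p)^{1/p}\le C(\mathrm E|f(X)|^p)^{1/p}+Cm^{-1/2}\|f\|_p,$$

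$$(\mathrm E\,\hat H(\eta)[f,f']^2)^{1/2}\le C\{\mathrm Ef(X)^2f'(X)^2\}^{1/2}+Cm^{-1/2}\|f\|_2\|f'\|_2 .$$

The second bound also holds for $\hat\Gamma$. Now apply (A.2). ∎

Algorithm 1 does not depend on the coordinates used in $\mathbb R\times V_J$. For the analysis, choose coordinates in which $\|\cdot\|_X$ is the Euclidean norm $|\cdot|$. For fixed $\eta\in\mathcal C$ and a group of size $n'$, Lemma 1 and (A.1) give, with $\|\cdot\|_{\mathrm F}$ the Frobenius norm,

$$\mathrm E|\hat g-g|^2\le Ck\tau^2\frac n{n'},\qquad \mathrm E\|\hat H-H\|_{\mathrm F}^2+\mathrm E\|\hat\Gamma-I\|_{\mathrm F}^2\le Ch^{2s-2}\frac n{n'}. \tag{A.3}$$

By Proposition 1, $cI\preceq H(\eta)\preceq CI$ on $\mathcal C$.

Let $\eta_*$ have slope $\Pi_J\beta_0$ and intercept $\alpha_0+\langle\beta_0-\Pi_J\beta_0,\mathrm EX\rangle$. By (A3), $\|\Pi_J\beta_0\|_{L^\infty}\le C\sum_j2^{j(1/2-s)}\le C$, so $\eta_*\in\mathcal C$ for large $L_1$. By (A2) and (A3), $\|\eta_*-(\alpha_0,\beta_0)\|_X\le C\tau$. Proposition 1 then yields

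$$|g(\eta_*)|\le\varepsilon_m+C\tau\le C\tau. \tag{A.4}$$

*Step 1: the pilot estimate.* By (A.3), $I/2\preceq\hat\Gamma\preceq2I$ with probability tending to one. Condition on such a $\hat\Gamma$. The Jacobian of $g$ is $H$, so for small $\varsigma$ the map $\eta\mapsto\eta-\varsigma\hat\Gamma^{-1}g(\eta)$ contracts $\hat\Gamma$-distances on $\mathcal C$ by a factor $1-c$.

Let $d_j$ be the expected $\hat\Gamma$-distance from $\eta^{(j)}$ to $\eta_*$. Projection onto $\mathcal C$ is nonexpansive, and fold $j$ is independent of $\eta^{(j-1)}$. By (A.3) and (A.4),

$$d_j\le(1-c)d_{j-1}+C(F-j+1)k^{1/2}\tau .$$

Since $d_0\le C$ and $(1-c)^F\le n^{-1/2}\le\tau$ for large $n$, we obtain $|\tilde\eta-\eta_*|=O_p(k^{1/2}\tau)$.

*Step 2: the Newton step.* From now on, evaluate $g,\hat g,H,\hat H$ at $\tilde\eta$ unless another argument is shown. The derivative $\partial_\theta^2\Psi$ is bounded on the relevant range, so Taylor's formula and (A.2) give

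$$|g-g(\eta_*)-H(\tilde\eta-\eta_*)|\le Ck^a|\tilde\eta-\eta_*|^2=O_p(h^{s-1}\tau).$$

By (A.3), $|\hat g|=O_p(k^{1/2}\tau)$ and $\|\hat H^{-1}-H^{-1}\|_{\mathrm F}=O_p(h^{s-1})$. Their product is $O_p(\tau)$ because $s\ge3/2$. With (A.4), it follows that

$$(\hat\alpha,\hat\beta)-\eta_*=-H^{-1}(\hat g-g)+O_p(\tau).$$

Take slopes and use (A.2) and (A3). If $\bar W$ denotes the slope of $-H^{-1}(\hat g-g)$, then

$$\|\hat\beta-\beta_0-\bar W\|=O_p(h^s). \tag{A.5}$$

*Step 3: the noise near $\delta_0$.* Condition on the first two groups. Then $\bar W$ is the mean of $n'=\lfloor n/3\rfloor$ independent copies of a centered element $W$ of $V_J$.

If $\|\varphi\|=1$, the functional $(\alpha,\beta)\mapsto\langle\beta,\varphi\rangle$ has Euclidean norm at most $Ck^a$. Hence $\langle W,\varphi\rangle$ is a centered one-subject statistic $\hat g[f]-g[f]$ with $\|f\|_X\le Ck^a$. Lemma 1 and (A.1) give

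$$n^{-1}\mathrm E\langle W,\varphi\rangle^2\le Ch^{2s},\qquad n^{-3}\mathrm E\langle W,\varphi\rangle^4\le Ck^{6a+1}\tau^6=Ch^{6s-1}.$$

For $u\ge h$, let $I_u=[\delta_0-u,\delta_0+u]\cap[0,1]$. The restrictions of $V_J$ to $I_u$ form a space of dimension $d\le\min(Cu/h,k)$. Let $\Sigma$ be the covariance of the restriction of $W$. Expanding in an orthonormal basis of this space gives $\mathrm E\|\bar W\|_{I_u}^2\le Cdh^{2s}$ and

$$\operatorname{Var}\|\bar W\|_{I_u}^2\le\frac{2\|\Sigma\|_{\mathrm F}^2}{n'^2}+\frac{\mathrm E\|W\|_{I_u}^4}{n'^3}\le Cdh^{4s}+Cd^2h^{6s-1}\le Cdh^{4s}.$$

By Chebyshev's inequality, $\|\bar W\|^2_{I_u}\le Cuh^{2s-1}$ except with probability $Ch/u$. Apply this at $u=2^jAh$ for $j\ge0$, use monotonicity in $u$, and combine with (A.5). There is then a constant $C_1$, independent of $A$ and $\Lambda$, such that

$$\|\hat\beta-\beta_0\|_{I_u}^2\le C_1uh^{2s-1}\quad\text{for all }u\ge Ah, \tag{A.6}$$

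with probability arbitrarily close to one when $A$ is large and $h$ is small.

*Step 4: truncation.* Take $\Lambda>C_1$ and assume (A.6). If $\hat\delta=\delta_0+u$ with $u\ge Ah$, comparing (7) at $\hat\delta$ and at $\delta_0$ gives $\|\hat\beta\|^2_{[\delta_0,\hat\delta]}\ge\lambda u$. This contradicts (A.6).

If $\hat\delta=\delta_0-u$ with $u\ge Ah$, the same comparison gives $\|\hat\beta\|^2_{[\hat\delta,\delta_0]}\le\lambda u$. Then (A4) and (A.6) imply $u^s/L\le2(\lambda u)^{1/2}$. This means $(u/h)^{2s-1}\le4\Lambda L^2$, which is false for large $A$. ∎

### A.3. Proof of Theorem 2

We first construct a pair of slopes that will also be used for Theorem 3. In the remaining proofs, $h=2^{-J}$ is a small number to be chosen, and $\tau=h^{s+a}$.

Let the mother wavelet be supported in $[0,\ell]$, with $\ell$ an integer. For $j\ge J$, set $t_j=\frac12+2\ell(h-2^{-j})$, and let $\phi_{(j)}$ be the level-$j$ wavelet supported in $[t_j,t_{j+1}]$. For a small constant $\kappa$, define

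$$\beta_1(t)=\kappa(\tfrac12-t)_+^{s-1/2},\qquad \beta_2=\beta_1+\kappa\sum_{j\ge J}2^{-js}\phi_{(j)}.$$

The truncation points are $\delta_1=\frac12$ and $\delta_2=\frac12+2\ell h$.

With $v>s$ vanishing moments, a level-$j$ coefficient of $\beta_1$ at distance about $i2^{-j}$ from $\frac12$ is $O\{2^{-js}(1+i)^{s-1/2-v}\}$. These bounds are square summable in $i$, so both slopes satisfy the norm conditions in (A3).

Condition (A4) is immediate for $\beta_1$. For $\beta_2$ and $u\le4\ell h$, the interval $[\delta_2-u,\delta_2]$ contains some $[t_j,t_{j+1}]$ with $2^{-j}\ge u/(4\ell)$. For larger $u$, it contains $[\frac12-\frac u2,\frac12]$. Thus (A4) also holds for $\beta_2$.

With independent uniform signs $\zeta_\mu$, let

$$X^\circ=\sum_\mu2^{-a|\mu|}\zeta_\mu\phi_\mu .$$

This process is bounded because $a>1/2$, and $\operatorname{sd}\langle f,X^\circ\rangle=\|f\|_{H^{-a}}$. Let $\alpha_0$ be the midpoint of $\Theta$, and put

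$$\theta=\alpha_0+\langle\beta_1,X^\circ\rangle,\qquad\Delta=\langle\beta_2-\beta_1,X^\circ\rangle=\kappa\sum_{j\ge J}2^{-j(s+a)}\zeta_{(j)}.$$

Choose $\kappa$ so that $|\Delta|\le\tau$ and $|\theta-\alpha_0|+2\sup|\Delta|\le|\Theta|/4$. Note that $\theta$ does not involve the signs $\zeta_{(j)}$.

Now take $X=X^\circ$ and independent standard normal errors in both models. Let $\mathcal O$ be generated by $\theta$ and the pairs $(T_l,Z_l)$ of one subject. These variables have the same law in the two models. Given $\mathcal O$, the chi-squared divergence between the two laws of $Y$ is

$$\mathrm E[\exp\{b(\theta+\Delta+\Delta')-b(\theta+\Delta)-b(\theta+\Delta')+b(\theta)\}\mid\mathcal O]-1,$$

where $\Delta'$ is a conditionally independent copy of $\Delta$. The exponent equals

$$b''(\theta)\Delta\Delta'+\tfrac12b'''(\theta)\Delta\Delta'(\Delta+\Delta')+O(\tau^4).$$

The divergence is therefore at most $C\{\mathrm E(\Delta\mid\mathcal O)^2+\tau^4\}$.

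Let $\iota=2^{-2ja}\sum_l\phi_{(j)}(T_l)^2$. Given the measurements and all other signs, the conditional mean of $\zeta_{(j)}$ is $\tanh(\iota\zeta_{(j)}+\iota^{1/2}\xi)$, with $\xi$ standard normal. Its second moment equals its covariance with $\zeta_{(j)}$, namely $\mathrm E\tanh(\iota+\iota^{1/2}\xi)$. Since $\tanh$ is odd and 1-Lipschitz, this is at most $\mathrm E\iota=m2^{-2ja}$. Jensen's and Minkowski's inequalities now give

$$\mathrm E\{\mathrm E(\Delta\mid\mathcal O)^2\}\le C\tau^2\min(1,mh^{2a}).$$

As $\tau^2\le h^{2a}$, the Kullback–Leibler divergence between the two samples is at most $C\min(nh^{2s+2a},nmh^{2s+4a})$. Take $h$ to be a sufficiently small multiple of $\rho_{n,m}$, rounded down to a power of two. By Pinsker's inequality, the total variation distance is at most $1/4$. Every estimator then errs by at least $\ell h$ with probability at least $3/8$ under one of the two models. ∎

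### A.4. Proof of Theorem 3

The key step is to hide a shift of the natural parameter in the law of a latent count. In the next lemma and in the construction that follows it, the constants depend on the response family but not otherwise on $N$. This is needed in the Poisson case.

**Lemma 2.** *Let $K=(N+1)(m+1)-1$, $0<\gamma\le1/K$ and $|\Delta|\le1$. Suppose that $\theta+\gamma S$ and $\theta+\Delta+\gamma S$ lie in $\Theta$ for $S=0,\dots,K$. For every probability vector $p$ on $\{0,\dots,K\}$, there is a real vector $q$, continuous in $(\theta,\Delta)$, such that*

$$\sum_S|q(S)|\le|\Delta|\{C/(\gamma N)\}^K$$

*and, for all $0\le y\le N$ and $0\le r\le m$,*

$$\sum_SS^r\{p(S)+q(S)\}f(y;\theta+\Delta+\gamma S)=\sum_SS^rp(S)f(y;\theta+\gamma S). \tag{A.7}$$

*Proof.* Put $z_y=e^{\gamma y}\in[1,e]$, and define

$$Q(z)=\sum_Sq(S)e^{-b(\theta+\Delta+\gamma S)}z^S,\qquad Q_y(z)=\sum_Sp(S)\{e^{-y\Delta-b(\theta+\gamma S)}-e^{-b(\theta+\Delta+\gamma S)}\}z^S.$$

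After division by $w(y)e^{y(\theta+\Delta)}$, equation (A.7) reads $(z\,\mathrm d/\mathrm dz)^r(Q-Q_y)(z_y)=0$. We therefore need $Q-Q_y$ to have a zero of order $m+1$ at $z_y$ for each $y$.

Let $\Omega_y(z)=\prod_{y'\ne y}(z-z_{y'})^{m+1}$, and let $M_y$ be the Taylor polynomial of degree $m$ of $Q_y/\Omega_y$ at $z_y$. The real polynomial $Q=\sum_y\Omega_yM_y$ has degree at most $K$ and has the required property. Its coefficients define $q$.

On the circle $|z-z_y|=\gamma/2$, we have $|Q_y|\le C^K|\Delta|$ and $|z-z_{y'}|\ge\gamma|y-y'|/2$. Hence

$$|\Omega_y(z)|\ge\{(\gamma/2)^Ny!(N-y)!\}^{m+1}\ge\{\gamma N/(4e)\}^{N(m+1)}.$$

Also $(2/\gamma)^m\le C^K(\gamma N)^{-m}$, and $K=N(m+1)+m$. Cauchy's estimates thus bound each Taylor coefficient of $M_y$ by $|\Delta|\{C/(\gamma N)\}^K$. The sum of the absolute coefficients of a polynomial is a submultiplicative norm, and it is at most $4$ for each factor $z-z_y$. The bound on $q$ follows. ∎

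*Construction.* Keep $\alpha_0,\beta_1,\beta_2,X^\circ,\theta$ and $\Delta$ from Section A.3. Let $\gamma=\min(1,|\Theta|/4)/K$, so that $\gamma N\ge c/m$.

By rescaling one smooth nonnegative bump, choose $G_1,\dots,G_K$ with disjoint supports in $[\frac18,\frac14]$ and $\langle\beta_1,G_i\rangle=\gamma$. Any sum $G$ of distinct bumps satisfies $\sup|G|\le C$ and $\|G\|_{H^a}\le CK^{\lceil a\rceil}$.

Set $p_*=cK^{-2\lceil a\rceil}$ with $c$ small. Let $p(0)=1-p_*$ and $p(S)=p_*/K$ for $S\ge1$. Take the largest admissible $h$ for which $\tau\{C/(\gamma N)\}^K\le p_*/K$, with $C$ from Lemma 2. Then $p+q\ge0$ and

$$\tau\ge(c/m)^K. \tag{A.8}$$

In both models, draw $X^\circ$, then a count $S$, and then a uniformly random set of $S$ bumps. Let $G$ be their sum and put $X=X^\circ+G$.

- In model 1, the slope is $\beta_1$ and $S$ has law $p$, independently of $X^\circ$.
- In model 2, the slope is $\beta_2$ and, given $X^\circ$, $S$ has law $p+q$.

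The natural parameters are $\theta+\gamma S$ and $\theta+\Delta+\gamma S$, and both lie in $\Theta$.

*Part (a).* Summing (A.7) over $y$ with $r=0$ shows that $p+q$ is a probability vector. In both models $P(G\ne0)\le2p_*$, so

$$\operatorname{sd}\langle f,G\rangle\le Cp_*^{1/2}K^{\lceil a\rceil}\|f\|_{H^{-a}}\le\tfrac12\|f\|_{H^{-a}}.$$

By the triangle inequality, (A2) holds, and both models belong to $\mathcal P$.

Condition on $X^\circ$ and the sampling times. These times meet at most $m$ of the bumps. Given $S$, the probability that $d\le m$ specified bumps show a specified pattern, with $i$ present and $d-i$ absent, is $(S)_i(K-S)_{d-i}/(K)_d$ in falling factorial notation. This is a polynomial in $S$ of degree at most $m$.

By (A.7), the vector $(Y,X(T_1),\dots,X(T_m))$ therefore has the same conditional law in the two models. Adding independent errors preserves this equality. Finally,

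$$\delta_2-\delta_1=2\ell\tau^{1/(s+a)},\qquad \|\eta_2-\eta_1\|_X=(\mathrm E\Delta^2)^{1/2}\ge\kappa\tau .$$

Since $K=(N+1)m+N$, (A.8) gives both bounds after decreasing $c$.

*Part (b).* For $m<m_0$ the claim follows from boundedness, so let $m\ge m_0$ and $f=\eta_2-\eta_1$. The quantities $\|f\|_X^2$, $g(\eta_1)[f]$ and $g(\eta_2)[f]$ are expectations of statistics, and hence agree in the two models.

Proposition 1(2), applied in model $i$, gives $|g(\eta_i)[f]|\le\varepsilon_m\|f\|_X$. Proposition 1(3), applied in either model, gives $g(\eta_2)[f]-g(\eta_1)[f]\ge c\|f\|_X^2$. Thus $\|f\|_X\le2\varepsilon_m/c$.

*Part (c).* Use the construction with $N=\lceil2\log n/\log\log n\rceil$. The Poisson tail satisfies

$$t_n:=\sup_{\theta\in\Theta}P_\theta(Y>N)\le C^N/N!=o(n^{-1}).$$

Summing (A.7) over $y\le N$ with $r=0$ shows that the mass of $p+q$ lies between $1-t_n$ and $(1-t_n)^{-1}$. Normalize it to a probability vector in model 2. As in part (a), both models belong to $\mathcal P$.

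Before normalization, the laws of one subject's data agree on $\{Y\le N\}$. The two samples are therefore at total variation distance $O(nt_n)=o(1)$. By (A.8),

$$R_{n,m}\ge(c/m)^{K/(s+a)}\ge n^{-Cm\log m/\log\log n}.\qquad∎$$

### A.5. Proof of Corollary 1

The bounds on $R_{n,m}$ and the criterion for $R_{n,m}\to0$ follow from Theorems 1, 2 and 3(a).

If $m\sim xm_n^*$ with $x>0$, then for any constant $C>0$,

$$(C/m)^{(N+1)m/(s+a)}=n^{-x/(2s+4a)+o(1)}.$$

The left side is eventually decreasing in $m$, and it is smaller than every power of $n$ when $m\ge\log n$. On the other hand, $\rho_{n,m}=n^{-1/(2s+4a)+o(1)}$ uniformly for $m\le\log n$, and $\rho_{n,m}\ge n^{-1/(2s+2a)}$ for all $m$. Comparing these expressions for $x>1$ and for $x<1$ proves the last two claims. ∎
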